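\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,amsthm,thmtools,thm-restate}

\declaretheorem[name=Theorem]{theorem}
\newtheorem{definition}{Definition}

\def\rr{\mathbb{R}}
\def\vone{\mathbf{1}}
\def\vf{\mathbf{f}}
\def\vg{\mathbf{g}}
\def\vr{\mathbf{r}}
\def\vz{\mathbf{z}}
\def\cC{\mathcal{C}}
\def\cA{\mathcal{A}}
\def\cM{\mathcal{M}}
\def\dd{\mathrm{d}}
\def\eps{\varepsilon}
\def\BN{\mathrm{BN}}
\def\ev#1{\mathsf{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Iterated correlation does not always converge:\\ CONCOR as repeated Batch Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CONCOR repeatedly replaces a correlation matrix by the correlation matrix of its own columns. Since 1968 it has been observed to converge, normally to a matrix of $\pm1$'s that splits the variables into two blocks, but no proof of convergence has been found. In this paper, we show that CONCOR does not always converge. For every large $n$ there is an $n\times n$ correlation matrix of rank three for which one entry changes sign forever, with an amplitude bounded below independently of $n$. The same happens for $0/1$ data. Rank three is the smallest possible, since we prove convergence from every matrix of rank at most two. We also prove that all fixed points other than the two-block matrices are linearly unstable, and that together they attract a set of measure zero. The analysis treats each step as a Batch Norm layer, whose Jacobian is a projection and whose action can be expanded on a few weighted events.
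\end{abstract}

\section{Introduction}
Take a data matrix and compute the correlations between its columns. Then compute the correlations between the columns of the result, and continue. \citet{mcquitty} noticed that the entries tend to $\pm1$, which divides the variables into two groups. \citet{bba} rediscovered the procedure and named it CONCOR, for \emph{convergence of iterated correlations}. It became a standard way to find blockmodels of social networks \citep{wasserman}, and it is also used to order and visualize matrices \citep{chen}.

Several aspects of the iteration have been studied: its relation to principal components \citep{schwartz}, convergence from matrices that are already close enough to block form \citep{kruskal}, and the loss of rank, the ellipsoidal shape of the iterates and the exceptional limits of symmetric inputs \citep{chen}.

However, two questions have been left open. Does the sequence always have a limit? And are the limits that are not of block form really exceptional? Experiments suggest that both answers are yes, and a recent numerical study still lists global convergence as unproved \citep{hassan}. We know of no earlier input for which convergence fails.

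In this paper, we answer both questions. For the second, we use the observation of \citet{tian} that the Jacobian of Batch Normalization \citep{batchnorm} is a scaled projection. For the first, we group the variables into a small set of discrete events. This resembles the expansion of activations in \citet{tian}, where the data enter only through event probabilities and Batch Norm keeps its form under a weighted inner product. A step of CONCOR is a Batch Norm layer followed by a Gram matrix, and here we are free to \emph{design} the event probabilities. We show that \textbf{(1)} nine events suffice to make CONCOR follow an oscillating predator--prey system, so that it never converges; \textbf{(2)} this happens in rank three and cannot happen in rank two; and \textbf{(3)} for almost every input, the only possible limits are two-block matrices.

Earlier exceptional examples converge to an unusual limit. In comparison, ours have no limit, and even their sign pattern never settles. Like the earlier examples, they rely on a symmetry and form a null set. We do not decide whether \emph{almost every} input converges when $n\ge4$.

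Sec.~\ref{sec:basic} writes CONCOR in terms of Batch Norm. Sec.~\ref{sec:events} expands it on events, and Sec.~\ref{sec:main} gives the counterexample. Sec.~\ref{sec:positive} contains the positive results. All proofs are in the Appendix.

\section{Basic formulation}
\label{sec:basic}
\subsection{General setting}
On $\rr^n$ we use the inner product $\langle\vf,\vg\rangle=\frac1n\sum_l f_lg_l$. For a nonconstant vector $\vf$ with mean $\mu$ and standard deviation $\sigma$, write $\BN(\vf)=(\vf-\mu\vone)/\sigma$. Let $\cC_n$ be the set of $n\times n$ correlation matrices, i.e., positive semidefinite matrices with unit diagonal, other than the all-ones matrix. No matrix in $\cC_n$ has a constant column.

\begin{definition}[CONCOR]
Let $R\in\cC_n$ have entries $r_{ij}$ and columns $\vr_i$, and let $\sigma_i$ be the standard deviation of $\vr_i$. Then
\begin{equation}
T(R)_{ij}=\langle\vz_i,\vz_j\rangle,\qquad \vz_i=\BN(\vr_i).\label{eq:T}
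\end{equation}
The CONCOR sequence of $R$ is $R_t=T^t(R)$. A \emph{two-block matrix} is a matrix $ss^T$ with $s\in\{\pm1\}^n$ nonconstant.
\end{definition}

Eqn.~\ref{eq:T} defines an analytic map on all symmetric matrices that have unit diagonal and no constant column. Derivatives of $T$ are taken in this larger space.

\subsection{The derivative as a projection}
By \citet[Thm.~5]{tian}, the Jacobian of $\BN$ at $\vf$ is $\sigma^{-1}P^\perp_{\vf,\vone}$, where $P^\perp_{\vf,\vone}$ projects onto the orthogonal complement of $\vf$ and $\vone$. Since $P^\perp_{\vr_i,\vone}\vz_j=\vz_j-T(R)_{ij}\vz_i$, a perturbation $\dot R$ with columns $\dot\vr_i$ gives
\begin{equation}
\dd T(\dot R)_{ij}=\frac{\langle\vz_j-T(R)_{ij}\vz_i,\ \dot\vr_i\rangle}{\sigma_i}+\frac{\langle\vz_i-T(R)_{ij}\vz_j,\ \dot\vr_j\rangle}{\sigma_j}.\label{eq:dT}
\end{equation}
We first collect some elementary facts. The geometric picture in part (1) is essentially that of \citet{chen}, and local convergence as in part (3) goes back to \citet{kruskal}.

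\begin{restatable}[One step of CONCOR]{theorem}{thmbasic}
\label{thm:basic}
Let $R\in\cC_n$ be the Gram matrix of unit vectors $x_1,\dots,x_n$, with mean $m$ and covariance $\Sigma=\frac1n\sum_l(x_l-m)(x_l-m)^T$.
\begin{itemize}
\item[(1)] We have $\sigma_i^2=x_i^T\Sigma x_i$, and $T(R)$ is the Gram matrix of the unit vectors $\Sigma^{1/2}x_i/\sigma_i$. In particular, $\rank T(R)\le\min(\rank R,\,n-1)$.
\item[(2)] Some entry of $T(R)$ is at most $1-4/n$. Hence $T$ maps $\cC_n$ into a compact subset of $\cC_n$.
\item[(3)] Every two-block matrix is a fixed point at which $\dd T=0$, and so it attracts a neighborhood.
\end{itemize}
\end{restatable}

\section{Event Setting}
\label{sec:events}
\subsection{Expansion on events}
We divide the $n$ variables into groups, called \emph{events}. Event $c$ contains $N_c\ge2$ variables and has probability $w_c=N_c/n$.

\begin{definition}[Event form]
A correlation matrix has \emph{event form} $(a_c,\eta_c)_c$, where $a_c\in\rr^3$, $\eta_c\ge0$ and $|a_c|^2+\eta_c^2=1$, if two distinct variables from events $c$ and $c'$ have correlation $a_c\cdot a_{c'}$ when $c\ne c'$, and $|a_c|^2-\eta_c^2/(N_c-1)$ when $c=c'$.
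\end{definition}

The vector $a_c$ represents the average of the variables in event $c$, and $\eta_c$ measures what the average leaves out. If all $\eta_c$ vanish, the rank is at most three.

\begin{restatable}[Reformulation]{theorem}{thmevents}
\label{thm:events}
Suppose $R\in\cC_n$ has event form $(a_c,\eta_c)_c$. Let $V$ be the covariance matrix of the vectors $a_c$ under the probabilities $w_c$. Then $T(R)$ has event form
\begin{equation}
a_c'=\frac{V^{1/2}a_c}{\sigma_c},\qquad \eta_c'^2=\frac{w_c\eta_c^4}{(N_c-1)\sigma_c^2},\qquad\text{where}\quad\sigma_c^2=a_c^TVa_c+\frac{w_c\eta_c^4}{N_c-1}.\label{eq:events}
\end{equation}
\end{restatable}

This reformulation is exact. When $V$ is diagonal, one step simply rescales the three coordinate axes.

\subsection{A model with nine events}
Fix a small $\delta>0$ and put
\begin{equation}
\lambda=\delta-\tfrac{51}{625},\qquad \eps=n^{-1/2}.
\end{equation}
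Tbl.~\ref{tbl:events} lists the events. The size of each of the eight paired events is an even integer nearest to $n$ times the listed probability, and $\ev O$ receives the remaining variables. A \emph{state} $(v,u,\kappa)$, with $v,u,\kappa>0$, is a matrix in event form in which each $a_c$ is a positive multiple of the listed direction, and paired events have the same $\eta_c$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||l|l|l|}
\hline
Event & Direction of $a_c$ & Probability (each) & Role\\
\hline\hline
$\ev O$ & $(1,0,0)$ & $\frac12+O(\eps)$ & Creates a nonzero mean\\
\hline
$\ev Y_\pm$ & $(0,\pm1,0)$ & $\frac18+\frac12(\lambda-1)\eps$ & Balances the second axis\\
\hline
$\ev A_\pm$ & $(1,\pm v,0)$ & $\frac12\eps$ & Carries the prey $v$\\
\hline
$\ev B_\pm$ & $(-4\eps u/v,\,0,\,\pm1)$ & $\frac18+\frac12(\lambda-\frac1{25})\eps$ & Carries the predator $u$\\
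\hline
$\ev P_\pm$ & $(1,\pm\kappa v,0)$ & $\eps^{3/2}$ & Displays the oscillation\\
\hline
\end{tabular}
\caption{The nine events used in Thm.~\ref{thm:slow}.}
\label{tbl:events}
\end{table}

The heavy events $\ev O,\ev Y_\pm,\ev B_\pm$ make $V$ close to $I/4$, so a state moves very little in one step. Its motion is governed by the terms of order $\eps$.

\begin{restatable}[Slow dynamics]{theorem}{thmslow}
\label{thm:slow}
Let $(v,u)$ range over a compact subset of $(0,\infty)^2$, and let $n$ be large. If $R$ is a state $(v,u,\kappa)$ with all $\eta_c^2\le100/n$, then $T(R)$ is a state $(v',u',\kappa)$ with all $\eta_c'^2\le100/n$. Moreover,
\begin{equation}
(v',u')=(v,u)+2\eps\,(\dot v,\dot u)+o(\eps)\label{eq:euler}
\end{equation}
uniformly as $n\to\infty$, where
\begin{equation}
\dot v=v(\lambda+y-2y^2)-u,\qquad \dot u=u\left(\tfrac1{25}-y^2\right),\qquad y=(1+v^2)^{-1/2}.\label{eq:ode}
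\end{equation}
\end{restatable}

\section{Non-convergence under Reformulation}
\label{sec:main}
\subsection{A predator--prey oscillation}
In Eqn.~\ref{eq:ode}, the predator $u$ grows exactly when the prey $v$ exceeds $v_*=\sqrt{24}$, and $u$ in turn depletes $v$. The depletion comes from the centering in Batch Norm. The first coordinate of $\ev B_\pm$ is too small to affect the second moments at order $\eps$, but it does shift the mean at that order.

\begin{restatable}[Persistent oscillation]{theorem}{thmode}
\label{thm:ode}
Let $\delta>0$ be sufficiently small, and let $\phi_s$ be the flow of Eqn.~\ref{eq:ode}. There are a nonempty compact set $\cA\subset(0,\infty)^2$ and constants $\beta,\tau>0$ such that \textbf{\emph{(1)}} $\phi_1(\cA)$ lies in the interior of $\cA$, and \textbf{\emph{(2)}} every trajectory that starts in $\cA$ visits both $\{v\ge v_*+2\beta\}$ and $\{v\le v_*-2\beta\}$ by time $\tau$.
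\end{restatable}

\subsection{The counterexample}
Both properties survive the errors in Eqn.~\ref{eq:euler}. This gives our main result.

\begin{restatable}[CONCOR does not always converge]{theorem}{thmmain}
\label{thm:main}
There are constants $c_0>0$ and $n_0$ such that, for every $n\ge n_0$, some $R\in\cC_n$ of rank three satisfies
\begin{equation}
\limsup_{t\to\infty}\,(R_t)_{12}\ge c_0,\qquad \liminf_{t\to\infty}\,(R_t)_{12}\le-c_0.\label{eq:main}
\end{equation}
For every even $n\ge n_0$, Eqn.~\ref{eq:main} also holds for the correlation matrix of the $n$ columns of some data matrix with entries in $\{0,1\}$.
\end{restatable}

Thus a user who reads the blocks from the signs will find variables $1$ and $2$ together or apart according to the stopping time, however long the iteration runs.

\section{What remains true about convergence}
\label{sec:positive}
\subsection{Rank two versus rank three}
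The rank in Thm.~\ref{thm:main} cannot be lowered.

\begin{restatable}[Convergence in rank two]{theorem}{thmtwo}
\label{thm:two}
If $R\in\cC_n$ has rank at most two, then $R_t$ converges.
\end{restatable}

The reason is that planar configurations have a potential function. If no two of the vectors are opposite, then $\prod_{i,j}(1+r_{ij})$ never increases. The Appendix uses a version of this quantity that allows opposite vectors.

\subsection{Fixed points that are not two-block}
CONCOR has many fixed points of higher rank. By Thm.~\ref{thm:basic}, any configuration whose covariance is a positive multiple of the identity gives one. The projection in Eqn.~\ref{eq:dT} leads to a trace identity that handles all fixed points without classifying them.

\begin{restatable}[Instability]{theorem}{thmunstable}
\label{thm:unstable}
At every fixed point $R\in\cC_n$ of rank $d\ge2$, the derivative $\dd T$ has an eigenvalue with real part at least $2d/(d+1)\ge4/3$.
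\end{restatable}

\begin{restatable}[Exceptional limits have measure zero]{theorem}{thmnull}
\label{thm:null}
The set of $R\in\cC_n$ for which $R_t$ converges to a limit that is not a two-block matrix has Lebesgue measure zero.
\end{restatable}

For $n\le3$ the rank is at most two after one step. In that case every input converges, and almost every input converges to a two-block matrix.

\subsection{Why experiments show convergence}
The following comment is heuristic. If we set $\eps=0$ and all $\eta_c=0$ in Tbl.~\ref{tbl:events}, we obtain a fixed point. Rescalings of the axes are neutral there, and our oscillation takes place in those directions. Shears of the axes are doubled at each step, and only the symmetry between paired events excludes them. A random input has no such symmetry, so a random search should not be expected to find the example.

\section{Conclusion and future work}
We have shown that iterated correlation can oscillate forever, even on binary data, and that three is the least rank at which it can do so. We have also shown that the two-block matrices are the only stable fixed points and, outside a null set of inputs, the only limits.

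Two questions remain. The first is whether almost every input converges when $n\ge4$. By Thm.~\ref{thm:main}, this cannot be proved by an argument that applies to all inputs. The second is the smallest $n$ for which convergence fails. We have not computed $n_0$.

\begin{thebibliography}{99}
\bibitem[Absil et~al.(2005)]{absil} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM Journal on Optimization}, 16, 2005.
\bibitem[Alhajj Hassan(2025)]{hassan} I. Alhajj Hassan. Empirical laws for iterated correlation matrices. arXiv preprint, 2025.
\bibitem[Breiger et~al.(1975)]{bba} R. L. Breiger, S. A. Boorman, and P. Arabie. An algorithm for clustering relational data with applications to social network analysis and comparison with multidimensional scaling. \emph{Journal of Mathematical Psychology}, 12, 1975.
\bibitem[Chen(2002)]{chen} C.-H. Chen. Generalized association plots: information visualization via iteratively generated correlation matrices. \emph{Statistica Sinica}, 12, 2002.
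\bibitem[Hsu(1978)]{hsu} S.-B. Hsu. On global stability of a predator--prey system. \emph{Mathematical Biosciences}, 39, 1978.
\bibitem[Ioffe and Szegedy(2015)]{batchnorm} S. Ioffe and C. Szegedy. Batch normalization: accelerating deep network training by reducing internal covariate shift. In \emph{ICML}, 2015.
\bibitem[Kruskal(1978)]{kruskal} J. B. Kruskal. A theorem about CONCOR. Technical report, Bell Laboratories, 1978.
\bibitem[Lee et~al.(2016)]{lee} J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. In \emph{COLT}, 2016.
\bibitem[McQuitty and Clark(1968)]{mcquitty} L. L. McQuitty and J. A. Clark. Clusters from iterative, intercolumnar correlational analysis. \emph{Educational and Psychological Measurement}, 28, 1968.
\bibitem[Schwartz(1977)]{schwartz} J. E. Schwartz. An examination of CONCOR and related methods for blocking sociometric data. \emph{Sociological Methodology}, 8, 1977.
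\bibitem[Tian(2018)]{tian} Y. Tian. A theoretical framework for deep locally connected ReLU network. arXiv:1809.10829, 2018.
\bibitem[Wasserman and Faust(1994)]{wasserman} S. Wasserman and K. Faust. \emph{Social Network Analysis: Methods and Applications}. Cambridge University Press, 1994.
\end{thebibliography}

\clearpage
\section{Appendix}

\subsection{One step of CONCOR}
\thmbasic*
\begin{proof}
(1) The $l$-th entry of the centered column $i$ is $(x_l-m)\cdot x_i$. So columns $i$ and $j$ have covariance $x_i^T\Sigma x_j$. The rank of $\Sigma$ is at most $\min(\rank R,\,n-1)$.

(2) Let $r_{ij}<1$ be the smallest entry of $R$. Columns $i$ and $j$ take values in $[r_{ij},1]$, so $\sigma_i,\sigma_j\le(1-r_{ij})/2$. Hence $\vz_i(i)-\vz_i(j)\ge2$ and $\vz_j(j)-\vz_j(i)\ge2$. The vector $\vf=\vz_i-\vz_j$ then has $f_i-f_j\ge4$, which gives $2-2T(R)_{ij}=\langle\vf,\vf\rangle\ge8/n$.

(3) If $R=ss^T$, then $\vz_i=s_i\BN(s)$. So $T(R)=R$ and $\vz_j-T(R)_{ij}\vz_i=0$. Now apply Eqn.~\ref{eq:dT}.
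\end{proof}

\subsection{Expansion on events}
\thmevents*
\begin{proof}
For each event take a separate copy of $\rr^{N_c-1}$, and in it the unit vertices $s_{c,1},\dots,s_{c,N_c}$ of a regular simplex. They satisfy
\[
s_{c,j}\cdot s_{c,k}=-\frac1{N_c-1}\quad(j\ne k),\qquad \sum_js_{c,j}=0,\qquad \sum_js_{c,j}s_{c,j}^T=\frac{N_c}{N_c-1}I.
\]
So $R$ is the Gram matrix of the vectors $a_c+\eta_cs_{c,j}$ in $\rr^3\oplus\bigoplus_c\rr^{N_c-1}$. Their covariance is
\[
\Sigma=V\oplus\bigoplus_c\frac{w_c\eta_c^2}{N_c-1}I.
\]
Eqn.~\ref{eq:events} follows from Thm.~\ref{thm:basic}(1).
\end{proof}

\subsection{Slow dynamics}
\thmslow*
\begin{proof}
The weighted set $\{a_c\}$ is invariant under a sign change of the second coordinate, and under a sign change of the third. Hence $V=\diag(V_1,V_2,V_3)$. By Eqn.~\ref{eq:events}, for any values of the $\eta_c$, the matrix $T(R)$ is a state with the same $\kappa$ and with
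\begin{equation}
v'=v\sqrt{V_2/V_1},\qquad \frac{u'}{v'}=\frac uv\sqrt{V_1/V_3},\qquad\text{so that}\quad u'=u\sqrt{V_2/V_3}.\label{eq:exact}
\end{equation}

We now compute $V$ up to $o(\eps)$. We may replace each $a_c$ by the unit vector in its direction, because $\eta_c^2=O(\eps^2)$. We may also ignore the rounding of the probabilities, which is $O(\eps^2)$, and the events $\ev P_\pm$. The unit vectors of $\ev A_\pm$ are $(y,\pm\sqrt{1-y^2},0)$. Those of $\ev B_\pm$ are $(-4\eps u/v,0,\pm1)+O(\eps^2)$.

Write $w_{\ev O}=\frac12+\theta$, where $\theta=O(\eps)$. Up to $o(\eps)$, the first coordinate has mean $\frac12+\theta+\eps(y-u/v)$ and second moment $\frac12+\theta+\eps y^2$. The other two coordinates have mean zero. Therefore
\begin{align*}
V_1&=\tfrac14+\eps\,(y^2-y+u/v)+o(\eps),\\
V_2&=\tfrac14+\eps\,(\lambda-y^2)+o(\eps),\\
V_3&=\tfrac14+\eps\,(\lambda-\tfrac1{25})+o(\eps).
\end{align*}
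Since $\sqrt{V_k/V_l}=1+2(V_k-V_l)+O(\eps^2)$, Eqn.~\ref{eq:exact} gives Eqn.~\ref{eq:euler}. Finally, $w_c/(N_c-1)\le2/n$, and $\sigma_c^2\ge1/5$ for large $n$. So $\eta_c'^2\le10/n$.
\end{proof}

\subsection{The predator--prey system}
The proof shows that the equilibrium attracts when $\delta=0$ and repels when $\delta>0$, as in a supercritical Hopf bifurcation. Using a power of $u$ as a multiplier is a classical device for such systems; see, e.g., \citet{hsu}.

\thmode*
\begin{proof}
Put $p=y^2=1/(1+v^2)$, $p_*=1/25$ and $F_\delta(v)=v(\lambda+y-2y^2)$. The system is
\[
\dot v=F_\delta(v)-u,\qquad\dot u=u(p_*-p).
\]
Note that $p_*-p$ has the sign of $v-v_*$. Using $(vy)'=y^3$ and $(vy^2)'=2y^4-y^2$, we get
\begin{equation}
F_\delta'(v)=\delta+\psi(p)-\psi(p_*),\qquad\text{where}\quad\psi(p)=p^{3/2}+2p-4p^2,\quad\psi(p_*)=\tfrac{51}{625}.\label{eq:Fprime}
\end{equation}
We also have $\gamma:=\psi'(p_*)=\frac{99}{50}>0$ and $\psi''(p_*)=\frac{15}4-8<0$. The only equilibrium in $(0,\infty)^2$ is $(v_*,u_\delta)$, where $u_\delta=F_\delta(v_*)=v_*(\frac{24}{625}+\delta)$.

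\textbf{The case $\delta=0$.} Let $G$ satisfy $G(v_*)=u_0$ and $G'(v)=\gamma(p-p_*)$. Define
\[
H(v,u)=\frac{u^{\gamma+1}}{\gamma+1}-\frac{u^\gamma G(v)}{\gamma},\qquad\text{so that}\quad H_v=u^\gamma(p_*-p),\quad H_u=u^{\gamma-1}(u-G(v)).
\]
At $(v_*,u_0)$ the gradient of $H$ vanishes, and the Hessian is diagonal with positive entries. Along trajectories,
\[
\dot H=u^\gamma\,(p_*-p)\,\big(F_0(v)-G(v)\big).
\]
By Eqn.~\ref{eq:Fprime}, $(F_0-G)'=\psi(p)-\psi(p_*)-\psi'(p_*)(p-p_*)$. This is negative for $v\ne v_*$ near $v_*$, because $\psi''(p_*)<0$. As $F_0(v_*)=G(v_*)$, it follows that $\dot H<0$ near the equilibrium, except on the line $v=v_*$. On that line $\dot v\ne0$ unless $u=u_0$.

So $H$ strictly decreases along every nonconstant trajectory near the equilibrium. Let $K$ be a small closed disc around the equilibrium, bounded by a level curve of $H$. Then $\phi_1(K)\subset\operatorname{int}K$.

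\textbf{The case of small $\delta>0$.} By continuity in $\delta$, the trajectories from $K$ stay in $(0,\infty)^2$ up to time $1$, we still have $\phi_1(K)\subset\operatorname{int}K$, and the equilibrium lies in $\operatorname{int}K$. The Jacobian at the equilibrium is
\[
\begin{pmatrix}\delta&-1\\ 2u_\delta v_*p_*^2&0\end{pmatrix}.
\]
It has positive trace and positive determinant, so both eigenvalues have positive real part. Hence there is a small open ellipse $Q$ around the equilibrium, with $\overline Q\subset\operatorname{int}K$, on whose boundary the vector field points strictly outward. The set $\cA=K\setminus Q$ satisfies (1).

All trajectories from $\cA$ remain in the compact set $\bigcup_{0\le s\le1}\phi_s(\cA)\subset(0,\infty)^2$, which misses $Q$. Suppose one of them has $v\le v_*$ at all times, or $v\ge v_*$ at all times. Then $u$ is monotone along it, so $u$ is a positive constant on its $\omega$-limit set. That set is invariant. On it, $\dot u=0$ forces $v=v_*$, and then $\dot v=0$ forces $u=u_\delta$. This is impossible, since the equilibrium lies in $Q$.

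So every trajectory from $\cA$ visits both $\{v>v_*\}$ and $\{v<v_*\}$. Nearby starting points do so at the same times with at least half the margin. Compactness of $\cA$ now gives $\beta$ and $\tau$ as in (2).
\end{proof}

\subsection{The counterexample}
\thmmain*
\begin{proof}
Fix $\delta,\cA,\beta,\tau$ as in Thm.~\ref{thm:ode}, and a point $(\bar v,\bar u)\in\operatorname{int}\cA$. Number the variables so that variable $1$ is in $\ev P_+$ and variable $2$ is in $\ev P_-$.

\textbf{A sufficient condition.} Suppose $R$ is a state with
\begin{equation}
(v,u)\in\cA,\qquad \kappa=1/v_*+o(1),\qquad \eta_c^2\le100/n\ \text{ for all }c.\label{eq:start}
\end{equation}
Apply Thm.~\ref{thm:slow} on a compact neighborhood of $\bigcup_{0\le s\le1}\phi_s(\cA)$. There the iterates $(v_t,u_t)$ form an Euler scheme for Eqn.~\ref{eq:ode}, with step $2\eps$ and an error $o(\eps)$ per step. By the discrete Gr\"onwall inequality,
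\[
\big|(v_t,u_t)-\phi_{2\eps t}(v,u)\big|=o(1)\qquad\text{for }0\le2\eps t\le\tau+1,
\]
uniformly over the states satisfying Eqn.~\ref{eq:start}.

For large $n$ this has two consequences. By Thm.~\ref{thm:ode}(2), $v_t$ takes a value above $v_*+\beta$ and a value below $v_*-\beta$. By Thm.~\ref{thm:ode}(1), the state after $\lfloor1/(2\eps)\rfloor$ steps again satisfies Eqn.~\ref{eq:start}, with the same $\kappa$. By induction, both kinds of values occur infinitely often. Since
\[
(R_t)_{12}=\big(1-O(1/n)\big)\,\frac{1-\kappa^2v_t^2}{1+\kappa^2v_t^2},
\]
Eqn.~\ref{eq:main} follows, with $c_0$ depending only on $\beta$.

\textbf{Rank three.} Take the state $(\bar v,\bar u,1/v_*)$ with all $\eta_c=0$.

\textbf{Binary data.} Let $n$ be even, so that every $N_c$ is even. Take the unit vectors $a_c$ of the rank-three example, and round each coordinate toward zero to a multiple of $2/N_c$. Call the results $b_c$.

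Generate a random row of $n$ signs as follows. Choose $k\in\{1,2,3\}$ and $s\in\{\pm1\}$ uniformly and independently. Then, independently for each event $c$, fill its $N_c$ positions with a uniformly random sign vector whose average is $s\,b_{c,k}$. Every position has mean $0$ and variance $1$. Positions in different events have correlation $b_c\cdot b_{c'}/3$. Positions within event $c$ are exchangeable, and their average has second moment $|b_c|^2/3$. Hence the correlation matrix $R$ has event form with $a_c=b_c/\sqrt3$.

All probabilities are rational, so $R$ is the correlation matrix of a finite data matrix with repeated rows. Replacing $-1$ by $0$ in the data does not change $R$.

The rounding preserves zero coordinates and the symmetry of each pair. It changes coordinates by $o(1)$, and by $O(1/n)=o(\eps)$ for $\ev B_\pm$. So $R$ is a state $(\bar v,\bar u,1/v_*)+o(1)$, with $V=\frac1{12}I+o(1)$. By Eqn.~\ref{eq:exact}, $T(R)$ is also a state $(\bar v,\bar u,1/v_*)+o(1)$. Moreover $\sigma_c^2\ge\frac1{36}-o(1)$, so Eqn.~\ref{eq:events} gives $\eta_c'^2\le(72+o(1))/n$. Thus $T(R)$ satisfies Eqn.~\ref{eq:start} for large $n$.
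\end{proof}

\subsection{Rank two}
\thmtwo*
\begin{proof}
Write $R$ as the Gram matrix of unit vectors $x_i\in\rr^2$, and iterate these vectors as in Thm.~\ref{thm:basic}(1). If some covariance $\Sigma_t$ is singular, then $R_{t+1}$ has rank one. It is then a two-block matrix, which is fixed. So assume that every $\Sigma_t$ is invertible.

Put $\hat\Sigma_t=\Sigma_t/\sqrt{\det\Sigma_t}$, $A_0=I$, $A_{t+1}=\hat\Sigma_t^{1/2}A_t$ and $S_t=A_t^TA_t$. Then $(R_t)_{ij}$ is the cosine of the angle between $x_i$ and $x_j$ in the inner product $S_t$. The matrices $S_t$ lie in the hyperbolic plane of positive definite matrices of determinant one. We normalize its $SL_2$-invariant metric so that $\mathrm{dist}(I,e^E)=\|E\|_{\mathrm{op}}$ for traceless symmetric $E$.

\textbf{A potential.} With $|x|_S^2=x^TSx$, define the analytic function
\[
\Psi(S)=\frac1{n^2}\sum_{i,j:\,x_i\ne x_j}\log D_{ij}(S),\qquad D_{ij}(S)=|x_i|_S|x_j|_S\big(|x_i|_S|x_j|_S-x_i^TSx_j\big)>0.
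\]
We claim that
\begin{equation}
\Psi(S_{t+1})-\Psi(S_t)\ge\tfrac12\,|\nabla\Psi(S_t)|\;\mathrm{dist}(S_t,S_{t+1}),\label{eq:ascent}
\end{equation}
and that the left side vanishes only if $S_{t+1}=S_t$. Rescaling the $x_i$ by positive numbers changes $\Psi$ by a constant. So, after changing coordinates by $A_t$, it suffices to treat $t=0$. Write $\Sigma=\Sigma_0$.

For a pair with $x_i\ne x_j$, write $x_i=ca+sb$ and $x_j=ca-sb$, where $a,b$ are orthonormal, $c^2+s^2=1$ and $s>0$. Let $\det S=1$ and $\alpha=a^TSa=b^TS^{-1}b$. Then $b^TSb\ge1/\alpha$, and so
\[
g:=x_i^TSx_j\le\alpha c^2-s^2/\alpha,\qquad N:=|x_i|_S|x_j|_S=\sqrt{g^2+4c^2s^2}.
\]
The quantity $D_{ij}=N(N-g)$ is nonincreasing in $g$, with derivative $-(N-g)^2/N$. At $g=\alpha c^2-s^2/\alpha$ we have $N=\alpha c^2+s^2/\alpha$. Since $D_{ij}(I)=2s^2$, this gives
\[
\frac{D_{ij}(S)}{D_{ij}(I)}\ge c^2+\frac{s^2}{\alpha^2}\ge\alpha^{-2s^2}.
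\]
Now $2sb=x_i-x_j$, so $n^{-2}\sum_{i,j}s^2bb^T=\Sigma/2$. Summing logarithms and using Jensen's inequality, we obtain
\begin{equation}
\Psi(S)-\Psi(I)\ge-\tr\Sigma\,\log\frac{\tr(S^{-1}\Sigma)}{\tr\Sigma}.\label{eq:minorant}
\end{equation}
The two sides agree at $S=I$, so their gradients agree there. Hence the derivative of $\Psi$ at $I$ in a traceless direction $E$ is $\tr(E\Sigma)$.

Let $e^{\pm\ell}$, with $\ell\ge0$, be the eigenvalues of $S_1=\hat\Sigma_0$. Then $\mathrm{dist}(I,S_1)=\ell$ and $|\nabla\Psi(I)|=\tr\Sigma\,\tanh\ell$. Eqn.~\ref{eq:minorant} gives $\Psi(S_1)-\Psi(I)\ge\tr\Sigma\,\log\cosh\ell$. By concavity of $\tanh$ on $[0,\infty)$, we have $\log\cosh\ell\ge\frac12\ell\tanh\ell$. This proves the claim.

\textbf{Case 1: $S_t$ has an accumulation point $S_*$.} We follow the argument of \citet{absil}. The numbers $e_t=\Psi(S_*)-\Psi(S_t)$ decrease to zero. If one of them is zero, the sequence $S_t$ is constant from then on. Otherwise we use the \L ojasiewicz inequality: there are $C>0$ and $\vartheta\in(0,1)$ such that $|\Psi(S_*)-\Psi|^\vartheta\le C|\nabla\Psi|$ on a ball around $S_*$. Whenever $S_t$ is in this ball, Eqn.~\ref{eq:ascent} gives
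\[
e_t^{1-\vartheta}-e_{t+1}^{1-\vartheta}\ge(1-\vartheta)\frac{e_t-e_{t+1}}{e_t^\vartheta}\ge\frac{1-\vartheta}{2C}\,\mathrm{dist}(S_t,S_{t+1}).
\]
So once $S_t$ is close enough to $S_*$, the rest of the sequence has small total length and stays in the ball. Hence $S_t\to S_*$, and $R_t$ converges.

\textbf{Case 2: $\|S_t\|\to\infty$.} Every subsequence has a further subsequence along which $S_t/\|S_t\|\to\xi\xi^T$ for a unit vector $\xi$. Along it, the correlations among the $x_i$ with $x_i\cdot\xi\ne0$ tend to $\pm1$. The remaining $x_i$ are collinear. So every limit point of $R_t$ is the Gram matrix of vectors lying on at most two lines.

If some limit point has rank one, it is a two-block matrix and $R_t$ converges to it, by Thm.~\ref{thm:basic}(2) and (3). So assume that every limit point has exactly two lines. The set $\mathcal L$ of limit points is compact and $T(\mathcal L)\subset\mathcal L$. Therefore every member of $\mathcal L$ has an invertible $2\times2$ covariance.

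Call the positions of the entries $+1$ and $-1$ the \emph{pattern} of a matrix. The patterns divide $\mathcal L$ into finitely many disjoint compact sets, and $T$ maps each of them into itself. Since $\mathrm{dist}(R_t,\mathcal L)\to0$ and $T$ is uniformly continuous near $\mathcal L$, only one pattern occurs.

Choose $i,j$ on different lines. A matrix in $\mathcal L$ is determined by its entry $r=r_{ij}$. In the basis formed by its vectors $i$ and $j$, all its vectors have coordinates $(\pm1,0)$ or $(0,\pm1)$. These coordinates have a positive definite covariance $C_0$ that does not depend on $r$. The map $T$ sends $r$ to the cosine $h(r)$ of the angle between $(1,r)$ and $(r,1)$ in the inner product $C_0$.

The cone spanned by these two vectors shrinks as $r$ increases in $(-1,1)$, so $h$ is increasing there. Also $h$ is analytic on $\rr$ and bounded, so it has finitely many fixed points in $[-1,1]$. The entries $r_t=(R_t)_{ij}$ satisfy $r_{t+1}=h(r_t)+o(1)$.

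Suppose $\liminf r_t<\limsup r_t$, and pick $r$ strictly between them with $h(r)\ne r$. If $h(r)>r$, then $r_t\ge r$ implies $r_{t+1}\ge r$ for all large $t$, which contradicts $\liminf r_t<r$. The case $h(r)<r$ is symmetric. So $r_t$ converges, and $\mathcal L$ is a single point.
\end{proof}

\subsection{Instability of fixed points}
\thmunstable*
\begin{proof}
Let $R$ be the Gram matrix of unit vectors $x_i$ that span $\rr^d$. By Thm.~\ref{thm:basic}(1), the vectors $\Sigma^{1/2}x_i/\sigma_i$ have the same Gram matrix. So there is an orthogonal matrix $O$ for which $B=O\Sigma^{1/2}$ satisfies
\begin{equation}
Bx_i=\sigma_ix_i,\qquad B^TB=\Sigma.\label{eq:B}
\end{equation}
In particular, $B$ is diagonalizable with positive eigenvalues.

\textbf{An invariant family of perturbations.} For a symmetric $d\times d$ matrix $E$, put $q_i=x_i^TEx_i$ and
\[
\Delta(E)_{ij}=x_i^TEx_j-\tfrac12r_{ij}(q_i+q_j).
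\]
This is the derivative at $s=0$ of the matrix of cosines of the vectors $e^{sE/2}x_i$. Also put
\[
y_l=Ex_l-\tfrac12q_lx_l,\qquad G=\frac1n\sum_l(x_l-m)y_l^T,\qquad L(E)=B^{-T}(G+G^T)B^{-1}.
\]
Column $i$ of $\Delta(E)$ is $(y_l\cdot x_i)_l-\frac12q_i\vr_i$, and the projection in Eqn.~\ref{eq:dT} removes the multiple of $\vr_i$. Since $\vz_j(l)=(x_l-m)\cdot x_j/\sigma_j$, the first term of Eqn.~\ref{eq:dT} equals
\[
\frac{x_j^TGx_i}{\sigma_i\sigma_j}-r_{ij}\frac{x_i^TGx_i}{\sigma_i^2}.
\]
Adding the second term and using $x_i/\sigma_i=B^{-1}x_i$, we find
\begin{equation}
\dd T(\Delta(E))=\Delta(L(E)).\label{eq:intertwine}
\end{equation}

\textbf{$L$ is the identity on the kernel of $\Delta$.} If $\Delta(E)=0$, then $y_i\cdot x_j=x_i\cdot\frac12q_jx_j$ for all $i,j$. So every linear relation among the $x_j$ also holds among the $\frac12q_jx_j$, and there is a matrix $\Lambda$ with $\Lambda x_j=\frac12q_jx_j$. It follows that $y_i=\Lambda^Tx_i$, $E=\Lambda+\Lambda^T$ and $G=\Sigma\Lambda$. The $x_j$ are common eigenvectors of $B$ and $\Lambda$, so these matrices commute. Hence $B^{-T}GB^{-1}=B\Lambda B^{-1}=\Lambda$, and $L(E)=E$.

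\textbf{The trace of $L$.} Write $\mathrm{Sym}(M)=(M+M^T)/2$. By Eqn.~\ref{eq:B},
\[
L(E)=2\,\mathrm{Sym}(BEB^{-1})-\frac1n\sum_l(x_l^TEx_l)\,\mathrm{Sym}\big(B^{-T}(x_l-m)x_l^TB^{-1}\big).
\]
On the space of symmetric matrices, the map $E\mapsto2\,\mathrm{Sym}(PEQ)$ has trace $\tr P\,\tr Q+\tr(P^TQ)$. The map $E\mapsto(x^TEx)\,\mathrm{Sym}(M)$ has trace $x^TMx$. So the first part of $L$ has trace $\tr B\,\tr B^{-1}+\tr(B^TB^{-1})$. The part that is subtracted has trace
\[
\frac1n\sum_l\frac{(x_l-m)\cdot x_l}{\sigma_l^2}=\frac1n\sum_l(x_l-m)^TB^{-2}x_l=\tr(B^{-2}\Sigma)=\tr(B^TB^{-1}).
\]
Therefore, by Cauchy--Schwarz,
\begin{equation}
\tr L=\tr B\cdot\tr B^{-1}\ge d^2.
\end{equation}
The map $L$ acts on a space of dimension $d(d+1)/2$, so it has an eigenvalue with real part at least $2d/(d+1)>1$. A corresponding complex eigenvector $E$ is not in the kernel of $\Delta$. By Eqn.~\ref{eq:intertwine}, $\Delta(E)$ is an eigenvector of $\dd T$ with the same eigenvalue.
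\end{proof}

\subsection{Exceptional limits}
The plan is the one used to show that gradient descent avoids saddle points \citep{lee}. Extra care is needed here because $T$ maps all of $\cC_n$ into the singular matrices, which form a null set.

\thmnull*
\begin{proof}
For $n=2$, $T(R)$ is always a two-block matrix. Let $n\ge3$ and $k=n-1$. Let $\Omega$ be the set of $n\times k$ matrices with nonzero rows. It is open and connected. For $X\in\Omega$, let $\Gamma(X)$ be the matrix of cosines between the rows. Call a Borel set $Z\subset\cC_n$ \emph{thin} if $\Gamma^{-1}(Z)$ is null.

Let $\cM$ be the manifold of positive semidefinite $n\times n$ matrices with rank $k$ and positive diagonal. On the full-rank members of $\Omega$, the map $X\mapsto XX^T$ is a submersion onto $\cM$. So $Z$ is thin if and only if the members of $\cM$ that rescale to a correlation matrix in $Z$ form a null subset of $\cM$. We will use the fact that an analytic map on a connected domain attains its maximal rank almost everywhere, and that submersions pull null sets back to null sets.

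\textbf{Step 1: if $Z$ is thin, then $T^{-1}(Z)$ is Lebesgue null.} Let $\Pi=I-\vone\vone^T/n$. Consider the map $(R,D)\mapsto DR\Pi RD\in\cM$, for positive definite $R\in\cC_n$ and positive diagonal $D$. Its value rescales to $T(R)$. The image of its derivative at $(I,I)$ is $\{M\Pi+\Pi M: M=M^T\}$. This equals $\{N=N^T:\vone^TN\vone=0\}$, which is the tangent space of $\cM$ at $\Pi$. So the map is a submersion almost everywhere, and the claim follows from Fubini's theorem.

\textbf{Step 2: if $Z$ is thin, then $T^{-1}(Z)$ is thin.} For $X\in\Omega$, let $\Sigma(X)$ be the covariance of the normalized rows, and put $\Phi(X)=X\Sigma(X)X^T$. This map is analytic on $\Omega$, and $\Phi(X)$ rescales to $T(\Gamma(X))$ whenever $\Gamma(X)\in\cC_n$. It suffices to find one point at which $\Phi$ takes a value in $\cM$ and is a submersion, since both properties then hold almost everywhere.

Let $X_0$ have rows $e_1,\dots,e_k,-e_1$. These points are affinely independent, so $\Sigma=\Sigma(X_0)$ is positive definite. For a symmetric matrix $E$ with diagonal part $E_0$, direct differentiation gives
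\[
\frac{\dd}{\dd s}\Big|_{s=0}\Phi(X_0e^{sE/2})=X_0\big[(E-\tfrac12E_0)\Sigma+\Sigma(E-\tfrac12E_0)\big]X_0^T.
\]
The bracket ranges over all symmetric matrices. So we obtain all directions in $\cM$ that keep the kernel fixed. Near $X_0$, the kernel of $\Phi(X)$ is $\ker X^T$, and $X\mapsto\ker X^T$ is a submersion to projective space. Hence $\Phi$ is a submersion at $X_0$.

\textbf{Step 3: the orbits trapped near an unstable fixed point form a thin set.} Let $R_*$ be a fixed point of rank at least two. Split the tangent space into the spectral subspaces of $\dd T$ for the eigenvalues of modulus $>1$ and $\le1$, and write $\zeta=\zeta_++\zeta_-$ accordingly. Choose norms for which $\dd T$ expands the first subspace by a factor at least $a$, and the second by a factor at most $b$, where $1<b<a$. Let $\mathcal K$ be the open cone $\{\|\zeta_+\|>\|\zeta_-\|\}$.

On a small closed ball $U$ around $R_*$, the nonlinear part of $T$ has an arbitrarily small Lipschitz constant. So if two points of $U$ differ by a vector $\zeta\in\mathcal K$, then their images also differ by a vector in $\mathcal K$, and $\|\zeta_+\|$ grows by a factor at least $(a+b)/2>1$. Let $W$ be the set of $R\in\cC_n$ whose whole orbit lies in $U$. It follows that no two points of $W$ differ by a vector in $\mathcal K$.

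By Thm.~\ref{thm:basic}(1), $R_*=\Gamma(X_*)$ for some $X_*\in\Omega$ with unit rows. Take the real or the imaginary part of the eigenvector in the proof of Thm.~\ref{thm:unstable}, and extend it by zero to $\rr^k$. This gives a real symmetric $E$ with $\Delta(E)\in\mathcal K$.

In a small flow box around $X_*$ for the flow $X\mapsto Xe^{sE/2}$, the derivative of $\Gamma$ along the flow is close to $\Delta(E)$. So each flow line in the box meets $\Gamma^{-1}(W)$ at most once. By Fubini's theorem, $\Gamma^{-1}(W)$ is null in the box.

The map $\Gamma$ is invariant under positive rescalings of the rows and under a common orthogonal transformation of them. By compactness, if $U$ is small enough, these operations move any $X\in\Gamma^{-1}(U)$ into the box. Thus $\Gamma^{-1}(W)$ is locally null, and $W$ is thin.

\textbf{Conclusion.} The fixed points of rank at least two are covered by the interiors of countably many balls from Step 3. Let $W_1,W_2,\dots$ be the corresponding thin sets. Suppose $R_t$ converges to a limit that is not a two-block matrix. By Thm.~\ref{thm:basic}(2), the limit lies in $\cC_n$, so it is a fixed point of rank at least two. Hence $R\in T^{-t}(W_j)$ for some $t\ge1$ and some $j$. Each of these countably many sets is null by Steps 1 and 2.
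\end{proof}

\end{document}
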